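# Near-Optimal Metric Differential Privacy on Symmetric Spaces of Compact Type, with Exact Asymptotics on SO(n)

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric differential privacy has been applied to directions, rotations and other curved data, mostly through the Laplace mechanism. General results determine the best achievable utility on such spaces only up to constant factors. In this work, we determine it up to an explicit additive error on every symmetric space of compact type, a class that contains the rotation groups SO(n), $n\ge3$, and the Grassmannians. The result holds for every privacy budget, every length metric induced by an invariant norm, and every invariant Lipschitz loss. It reduces the minimax problem over all mechanisms to an explicit minimization over a vector of angles. On SO(n), the additive error is at most $\sqrt2$ times the Lipschitz constant, although the diameter grows like $\sqrt n$.

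For the geodesic metric on SO(n), we solve the minimization as $n\to\infty$. If $\epsilon\ge an^{3/2}$ for a fixed $a>\sqrt{2/\pi^2-1/6}$, the optimal expected geodesic error is $(1+O(n^{-1/2}))\,n^2/\big(2\sqrt{\epsilon^2+n^3/6}\big)$. If $\epsilon\sim an^{3/2}$ for any $a>0$, we identify all achievable limit laws of the error angles. The law that minimizes the geodesic error is a semicircle law, cut off at $\pi$ below the threshold. In this regime, the Laplace and Bingham mechanisms both miss the optimal geodesic error by a constant factor.

**Keywords:** metric differential privacy; privacy–utility tradeoff; special orthogonal group; symmetric spaces; semicircle law

## 1. Introduction

Releasing sensitive data means giving up some accuracy in exchange for protection. Metric differential privacy (metric DP) [1] makes the protection precise: the closer two inputs are, the harder it must be to tell them apart from the output. Once the metric and the privacy budget $\epsilon$ are fixed, the remaining question is how much accuracy can be kept, and by which mechanism.

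Hildebrandt, Schömer and Hildebrandt [2] raised this question for rotations. They constructed a Laplace mechanism and a Bingham mechanism on SO(3). Finding no applicable optimality theorem, they compared the two by simulation, and observed that the geometry of the group changes the noise in ways that Euclidean intuition does not predict. The same question arises for orthonormal bases and for subspaces of $\mathbb R^n$. There, the relative position of input and output consists of many angles, and a mechanism has to decide how to distribute its error among them.

In this work, we answer the question, up to an explicit error, for invariant Lipschitz losses on all symmetric spaces of compact type. Let $S(\theta)$ be the logarithm of the volume of the set of outputs that form the angles $\theta$ with the input. We call $\theta$ *admissible* if the gradient of $S$ at $\theta$ has dual norm at most $\epsilon$. We construct a private mechanism whose error angles concentrate near any given admissible vector. We then prove that, for a uniform input, the error angles of every private mechanism concentrate near the admissible set. The optimal loss is therefore close to the smallest loss of an admissible vector (Theorem 3).

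For the geodesic metric on SO(n), this gives closed forms as $n\to\infty$ (Theorems 4 and 5). It also shows that neither mechanism of [2] has asymptotically optimal geodesic error when $\epsilon\sim an^{3/2}$ (Theorem 6). This is the scale on which the optimal error is a fixed fraction of the diameter. For $n=3$, our error term is comparable to the loss itself, so the results are sharp in high dimensions only.

## 2. Background

This section collects the geometric facts and the notions of privacy and utility that we use.

### 2.1. Angles on Symmetric Spaces

Let $M$ be a Riemannian symmetric space of compact type, and let $\tilde M$ be its universal cover. Let $G$ be the universal cover of the identity component of the isometry group. It is compact and acts transitively on both spaces. Fix a base point $o$ and a maximal flat subspace $\mathbb R^m$ of the tangent space at $o$. The number $m$ is the *rank*, and $|\cdot|$ denotes the Riemannian norm.

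The positive roots are linear forms $\alpha$ on $\mathbb R^m$ with multiplicities $m_\alpha\ge1$. They define a bounded open convex set $A$, the *alcove*, and a function on it:

$$A=\{\theta: 0<\alpha(\theta)<\pi\text{ for all }\alpha\},\qquad S(\theta)=\sum_\alpha m_\alpha\log\sin\alpha(\theta).$$

Note that $S\to-\infty$ at the boundary of $A$. We use three standard facts ([3], Chapters V and VII; [4], Chapter I, §5).

- **(F1)** Each pair $(x,y)$ of points of $\tilde M$ can be moved by $G$ to $(o,\operatorname{Exp}\theta)$ for exactly one $\theta\in\bar A$. We call it the *angle vector* $\theta(x,y)$.
- **(F2)** If one of $x,y$ is fixed and the other is uniform on $\tilde M$, then $\theta(x,y)$ has density proportional to $e^{S}$.
- **(F3)** The Ricci curvature satisfies $\operatorname{Ric}(v,v)=\sum_\alpha m_\alpha\alpha(v)^2$ for $v\in\mathbb R^m$.

Let $\kappa>0$ be a lower bound on the Ricci curvature. Since $(\log\sin)''\le-1$, (F3) gives

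$$\nabla^2S\preceq-\kappa I\quad\text{on }A. \tag{1}$$

### 2.2. Rotations and Subspaces

On SO(n), $n\ge3$, we use $|B|^2=\frac12\operatorname{tr}(B^TB)$ for skew-symmetric $B$. For $n=3$, the geodesic distance is then the rotation angle, as in [2]. Write $n=2m+\iota$ with $\iota\in\{0,1\}$. The rank is $m$, and $\operatorname{Exp}\theta$ is the block-diagonal matrix $\mathbf R(\theta)$ that rotates $m$ orthogonal planes by $\theta_1,\dots,\theta_m$.

The roots are $(\theta_j\pm\theta_k)/2$ for $j<k$, together with $\theta_j/2$ if $n$ is odd. All have multiplicity 2. Hence

$$\kappa=\frac{n-2}{2},\qquad \frac m\kappa\le2. \tag{2}$$

The *rotation angles* of $\mathbf R(\theta)$ are $\bar\theta_j=\operatorname{dist}(\theta_j,2\pi\mathbb Z)\in[0,\pi]$, and its geodesic distance from the identity is $|\bar\theta|$.

On the Grassmannian of $m$-dimensional subspaces of $\mathbb R^n$, with $n\ge3$ and $m\le n/2$, the vector $\theta$ determines the principal angles. Here $\kappa=n-2$, so $m/\kappa\le1$, and

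$$e^{S(\theta)}=\prod_{j<k}\sin(\theta_j-\theta_k)\sin(\theta_j+\theta_k)\prod_j\sin^{n-2m}\theta_j .$$

### 2.3. Distances

Let $\|\cdot\|$ be any norm on the tangent space of $M$ at $o$ that is invariant under the stabilizer of $o$ in $G$. It defines a $G$-invariant length metric $d$ on $M$ and on $\tilde M$. The choice $\|\cdot\|=|\cdot|$ gives the geodesic metric. On SO(n), the operator norm, the nuclear norm and all other Schatten norms are also allowed.

We write $\|\cdot\|_*$ for the dual of the restriction of $\|\cdot\|$ to $\mathbb R^m$. On $\tilde M$, we have (Appendix A)

$$\|\theta(x,y)-\theta(x',y)\|\le d(x,x'). \tag{3}$$

### 2.4. Privacy and Utility

A mechanism $\mathcal M$ is a Markov kernel from $M$ to $M$. It is *$\epsilon d$-private with slack $\gamma\ge0$* if

$$\mathcal M(x)(B)\le e^{\epsilon d(x,x')+\gamma}\,\mathcal M(x')(B)$$

for all inputs $x,x'$ and all Borel sets $B$. Unless a slack is mentioned, $\gamma=0$, which is metric DP in the sense of [1].

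The slack lets us cover output perturbation in classical DP. Suppose that a mechanism makes all inputs at distance at most $\Delta$ indistinguishable up to a factor $e^{\epsilon_0}$. By subdividing shortest paths, it is $(\epsilon_0/\Delta)d$-private with slack $\epsilon_0$.

A loss $\ell$ on $M\times M$ is *invariant* if $\ell(gx,gy)=\ell(x,y)$ for all $g\in G$. It is then determined by its *profile* $V(\theta)=\ell(o,\operatorname{Exp}\theta)$ on $\bar A$. The optimal loss is

$$R(\epsilon)=\inf_{\mathcal M}\ \sup_{x}\ \mathbb E_{Y\sim\mathcal M(x)}\,\ell(x,Y),$$

where the infimum runs over all $\epsilon d$-private mechanisms. Privacy survives post-processing, so our lower bounds also apply to consumers who remap the output.

### 2.5. Known Results on the Tradeoff

Mechanisms for spheres were given by Weggenmann and Kerschbaum [5], and the Riemannian Laplace mechanism was analyzed by Reimherr, Bharath and Soto [6]. Gaussian and heat-kernel mechanisms have since been developed for relaxed privacy notions [7,8]. In Euclidean space, Koufogiannis, Han and Pappas [9] proved that Laplace noise minimizes the mean squared error under metric DP.

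The closest general result is due to Boedihardjo, Strohmer and Vershynin [10], whose lower bound builds on the packing argument of Hardt and Talwar [11]. For a connected metric space and $\ell=d$, they prove

$$s(2\epsilon)\lesssim R(\epsilon)\lesssim s(\epsilon/3),$$

where $s$ is a scale defined by packing numbers. They also ask for a geometric description when privacy and accuracy are measured by different metrics. For the geodesic metric on SO(n) with $\epsilon\asymp n^{3/2}$, the optimal mechanism and a uniformly random output both have error of order $\sqrt n$. Bounds up to constants therefore cannot separate them.

## 3. Results

### 3.1. Admissible Angles

Privacy limits how fast the density of the noise can fall as $\theta$ changes, while $S$ describes how fast the available volume grows. One expects probability to drain away from any region where the volume grows faster than the density can fall. This motivates the following definition.

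**Definition 1.** *The set of admissible angle vectors and its smallest loss are*

$$K_\epsilon=\{\theta\in A:\|\nabla S(\theta)\|_*\le\epsilon\},\qquad V^*(\epsilon)=\min_{\theta\in K_\epsilon}V(\theta).$$

The set $K_\epsilon$ contains the maximizer of $S$. It is compact, because concavity gives $S\ge\max S-\epsilon\operatorname{diam}_{\|\cdot\|}A$ on it. Geometrically, $\nabla S(\theta)=\sum_\alpha m_\alpha\cot(\alpha(\theta))\,\alpha$ is, up to sign, the mean curvature vector of the orbit $\{y:\theta(o,y)=\theta\}$.

### 3.2. The Orbit Mechanism

The density of the Laplace mechanism is largest at the input. We place the maximum on an orbit around the input instead, which gives an exponential mechanism in the sense of [12].

**Definition 2.** *Let $\theta^*\in A$. On $\tilde M$, the **orbit mechanism** with center $\theta^*$ maps $x$ to the distribution with density proportional to*

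$$y\mapsto\exp\big(-\epsilon\|\theta(x,y)-\theta^*\|\big).$$

*On $M$, it lifts the input uniformly at random, runs the mechanism on $\tilde M$, and projects the result.*

By (F2), its angle vector has the log-concave density

$$q(\theta)\propto\exp\big(S(\theta)-\epsilon\|\theta-\theta^*\|\big),\qquad\theta\in A. \tag{4}$$

On SO(n), the mechanism draws $\theta$ from (4), draws $Q$ from the Haar measure, and releases $xQ\mathbf R(\theta)Q^T$.

**Theorem 1.** *The orbit mechanism is $\epsilon d$-private. If $0\le\delta\le\epsilon$ and $\theta^*\in K_{\epsilon-\delta}$, then, for every input,*

$$\mathbb E\big[\kappa|\theta-\theta^*|^2+\delta\|\theta-\theta^*\|\big]\le m. \tag{5}$$

**Proof of Theorem 1.** By homogeneity, the normalizing constant does not depend on $x$. Privacy on $\tilde M$ thus follows from (3). A shortest path from $x$ to $x'$ in $M$ lifts to a bijection between their fibers that moves each point by at most $d(x,x')$. Averaging over the fibers gives privacy on $M$.

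The density $q$ is Lipschitz and vanishes on $\partial A$, so $\int_A\operatorname{div}\big((\theta-\theta^*)q\big)=0$. Since the norm is homogeneous, this reads

$$m+\mathbb E\langle\nabla S(\theta),\theta-\theta^*\rangle-\epsilon\,\mathbb E\|\theta-\theta^*\|=0.$$

By (1) and the choice of $\theta^*$,

$$\langle\nabla S(\theta),\theta-\theta^*\rangle\le(\epsilon-\delta)\|\theta-\theta^*\|-\kappa|\theta-\theta^*|^2 .$$

Substituting this bound gives (5). □

### 3.3. A Bound for All Mechanisms

We now prove a converse with the same constants as (5). Any mechanism on $M$ can be lifted to $\tilde M$ by projecting the input and lifting the output uniformly at random. This preserves privacy and all losses, and angle vectors are understood with respect to this lift.

The proof moves each angle vector part of the way towards the admissible set. The density increases under this map, while volumes shrink by a controlled factor. It uses Moreau's proximal maps [13] and a comparison of Jacobians in the spirit of McCann's displacement interpolation [14].

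**Theorem 2.** *Let $\mathcal M$ be $\epsilon d$-private with slack $\gamma$, let $X$ be uniform, and let $Y\sim\mathcal M(X)$. For $\delta\ge0$, let $D_1$ and $D_2$ be the distances from $\theta(X,Y)$ to $K_{\epsilon+\delta}$ in $|\cdot|$ and in $\|\cdot\|$, respectively. Then, for $0<\sigma<1$,*

$$\mathbb E\exp\Big[\frac{1-\sigma^2}{2}\,\kappa D_1^2+(1-\sigma)\,\delta D_2\Big]\le e^{\gamma}\sigma^{-m}. \tag{6}$$

*In particular, if $\gamma=0$, then*

$$\mathbb E\big[\kappa D_1^2+\delta D_2\big]\le m. \tag{7}$$

**Proof of Theorem 2.** By Lemma A1 in Appendix A, the density of $\theta(X,Y)$ is at most $e^\gamma q$. Here $q$ is a probability density on $A$ such that $\log q-S$ is $\epsilon$-Lipschitz for $\|\cdot\|$. It suffices to bound the integral against $q$ by $\sigma^{-m}$.

*Step 1: a family of injective maps.* Put $\epsilon'=\epsilon+\delta$ and fix $\tau>0$. Let $\Pi$ be the Euclidean projection onto the convex set $C=\{\xi:\|\xi\|_*\le\epsilon'\}$, and set

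$$Z(\xi)=\frac{\xi-\Pi\xi}{\tau},\qquad \Theta_s(t)=t-sZ(\nabla S(t))\qquad(t\in A,\ 0<s\le1).$$

The map $Z$ is the gradient of the convex function $\operatorname{dist}(\xi,C)^2/(2\tau)$, and it is Lipschitz. Hence $Z$ is monotone and $\Theta_s$ is locally Lipschitz.

Suppose that $\Theta_s(t)=\Theta_s(t')$, and put $\xi=\nabla S(t)$ and $\xi'=\nabla S(t')$. Then

$$\langle t-t',\xi-\xi'\rangle=s\langle Z(\xi)-Z(\xi'),\xi-\xi'\rangle\ge0.$$

By (1), the left side is at most $-\kappa|t-t'|^2$. Thus $\Theta_s$ is injective.

*Step 2: the Jacobians.* The map $\nabla S$ is a local diffeomorphism. For almost every $t$, the derivative $B$ of $Z$ at $\nabla S(t)$ therefore exists and is symmetric positive semidefinite. The matrix $H=-\nabla^2S(t)$ is positive definite. So $BH$ is similar to $H^{1/2}BH^{1/2}$ and has eigenvalues $\lambda_i\ge0$. The Jacobian of $\Theta_s$ is $J_s=\prod_{i=1}^m(1+s\lambda_i)$, and thus

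$$J_1\le\sigma^{-m}J_\sigma. \tag{8}$$

*Step 3: the range of $\Theta_1$ contains $A$.* Given $\theta\in A$, let $t=t_\tau(\theta)$ maximize

$$S(t)-\epsilon'\|t-\theta\|-\frac\tau2|t-\theta|^2 .$$

The maximizer exists in $A$ because $S\to-\infty$ at the boundary. With $v=t-\theta$, the first-order condition is

$$\nabla S(t)=\zeta+\tau v,\qquad \zeta\in C,\qquad\langle\zeta,v\rangle=\epsilon'\|v\|. \tag{9}$$

So $v$ is an outer normal of $C$ at $\zeta$, and $\Pi\nabla S(t)=\zeta$. It follows that $Z(\nabla S(t))=v$. Hence $\Theta_1(t)=\theta$, and $\Theta_\sigma(t)=t-\sigma v$ lies in $A$ by convexity.

*Step 4: the density increases.* By (1) and (9), for $0\le r\le1$,

$$\frac{d}{dr}S(t-rv)\le-\langle\nabla S(t),v\rangle-\kappa r|v|^2\le-\epsilon'\|v\|-\kappa r|v|^2.$$

We integrate from $\sigma$ to $1$ and use the Lipschitz bound on $\log q-S$. This gives

$$q(\Theta_\sigma(t))\ge q(\theta)\,e^{\Gamma_\tau(\theta)},\qquad \Gamma_\tau(\theta)=\frac{1-\sigma^2}{2}\kappa|v|^2+(1-\sigma)\delta\|v\|. \tag{10}$$

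*Step 5: change of variables.* Let $E=\Theta_1^{-1}(A)$. By the area formula, (8), (10) and injectivity,

$$\int_Aq\,e^{\Gamma_\tau}=\int_E\big(q\,e^{\Gamma_\tau}\big)(\Theta_1(t))\,J_1\,dt\le\sigma^{-m}\int_Eq(\Theta_\sigma(t))\,J_\sigma\,dt\le\sigma^{-m}.$$

Since $A$ is bounded, (9) shows that $t_\tau(\theta)\in K_{\epsilon'+O(\tau)}$. As $\tau\to0$, these points stay in a compact subset of $A$, and all their limit points lie in $K_{\epsilon'}$. Therefore $\liminf|v|\ge D_1$ and $\liminf\|v\|\ge D_2$. Fatou's lemma gives (6).

To obtain (7), apply Jensen's inequality to (6), divide by $1-\sigma$, and let $\sigma\to1$. □

### 3.4. The Optimal Tradeoff

**Theorem 3.** *Let $M$ be a symmetric space of compact type with rank $m$ and Ricci curvature at least $\kappa>0$. Let $d$ be as in Section 2.3, let $\epsilon>0$, and let $\ell$ be an invariant loss with profile $V$.*

*(a) If $V$ is $L$-Lipschitz for $|\cdot|$, then*

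$$|R(\epsilon)-V^*(\epsilon)|\le L\sqrt{m/\kappa}.$$

*The right side is at most $\sqrt2L$ on SO(n) and at most $L$ on real Grassmannians.*

*(b) If $V$ is $L'$-Lipschitz for $\|\cdot\|$ and $0<\delta\le\epsilon$, then*

$$V^*(\epsilon+\delta)-\frac{L'm}{\delta}\le R(\epsilon)\le V^*(\epsilon-\delta)+\frac{L'm}{\delta}.$$

*(c) In the setting of (a), let $X$ follow a prior with relative entropy $I$ with respect to the uniform distribution. Every $\epsilon d$-private mechanism with slack $\gamma$ satisfies*

$$\mathbb E\,\ell(X,Y)\ge V^*(\epsilon)-L\,\frac{\sqrt m+\sqrt{2(I+\gamma)}}{\sqrt\kappa}.$$

*Each upper bound is achieved, at every input, by an orbit mechanism.*

**Proof of Theorem 3.** For the upper bounds, center the orbit mechanism at a minimizer of $V$ on $K_\epsilon$ or on $K_{\epsilon-\delta}$. By (5), we have $\mathbb E|\theta-\theta^*|\le\sqrt{m/\kappa}$ in the first case and $\mathbb E\|\theta-\theta^*\|\le m/\delta$ in the second.

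The worst-case loss is at least the average loss for a uniform input. The lower bound in (a) follows from (7) with $\delta=0$ and from $V\ge V^*(\epsilon)-LD_1$. The lower bound in (b) follows from (7) and $V\ge V^*(\epsilon+\delta)-L'D_2$.

For (c), lift the prior evenly to $\tilde M$. The joint law of $(X,Y)$ then has relative entropy $I$ with respect to the joint law for a uniform input. The Donsker–Varadhan inequality, together with (6) for $\delta=0$ and $u=1-\sigma^2$, gives

$$\frac u2\,\kappa\,\mathbb ED_1^2\le I+\gamma-\frac m2\log(1-u)\le I+\gamma+\frac{mu}{2(1-u)}.$$

Optimizing over $u\in(0,1)$ yields $\kappa\,\mathbb ED_1^2\le\big(\sqrt m+\sqrt{2(I+\gamma)}\big)^2$, which proves (c). □

On SO(n), a loss that averages a fixed Lipschitz function over the rotation angles has $L=O(n^{-1/2})$. For such a loss, (a) determines the optimum up to $O(n^{-1/2})$, uniformly in the budget and the privacy metric. By (c), the same mechanism is optimal up to $o(1)$ for all Bayesian consumers whose priors have relative entropy $o(n^2)$.

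### 3.5. The Optimal Geodesic Error on SO(n)

For the rest of Section 3, $M=\mathrm{SO}(n)$ and $d$ is the geodesic metric. We first rewrite the admissibility condition, using an identity from the theory of Calogero–Sutherland systems [15]. Let

$$\mathcal E(\theta)=\sum_{j<k}\left[\frac{2}{\sin^2\frac{\theta_j-\theta_k}{2}}+\frac{2}{\sin^2\frac{\theta_j+\theta_k}{2}}\right]+\iota\sum_j\frac1{\sin^2\frac{\theta_j}{2}},\qquad c_n=\frac{n(n-1)(n-2)}6 .$$

Terms with the factor $\iota$ are omitted when $n$ is even. Note that $\mathcal E(\theta)=\mathcal E(\bar\theta)$.

**Lemma 1.** *We have $|\nabla S|^2=\mathcal E-c_n$. Thus $K_\epsilon=\{\theta\in A:\mathcal E(\theta)\le\epsilon^2+c_n\}$, and this set is convex.*

**Proof of Lemma 1.** Write $S=2\log W$ with $W=\prod_\alpha\sin\alpha(\theta)$. By the Vandermonde formula in the variables $\cos\theta_j$, the function $W$ is a multiple of $\det[\sin((k-\frac12)\theta_j)]$ for odd $n$, and of $\det[\cos((k-1)\theta_j)]$ for even $n$. In both cases,

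$$4\Delta W=-\sum_{k=1}^m(n-2k)^2\,W=-c_nW.$$

Hence $|\nabla S|^2=-2\Delta S+4\Delta W/W=-2\Delta S-c_n$. Differentiating $S$ term by term gives $-2\Delta S=\mathcal E$. Convexity holds because $\sin^{-2}$ is convex on $(0,\pi)$. □

**Theorem 4.** *Let $\ell=d$, and fix $a>a_c:=\sqrt{2/\pi^2-1/6}\approx0.190$. As $n\to\infty$, uniformly over $\epsilon\ge an^{3/2}$,*

$$R(\epsilon)=\big(1+O_a(n^{-1/2})\big)\,\frac{n^2}{2\sqrt{\epsilon^2+n^3/6}}.$$

*This is achieved by an orbit mechanism whose center is proportional to the vector of square roots of the zeros of the Laguerre polynomial $L_m^{(\iota-1)}$.*

**Proof of Theorem 4.** Let $N=m(m-1+\iota)=\lfloor(n-1)^2/4\rfloor$ be the number of positive roots, and put

$$r(\epsilon)=\frac{2N}{\sqrt{\epsilon^2+c_n}}.$$

The polynomial $P=\prod_\alpha\alpha(\theta)$ is the lowest-order Taylor term of $W$. Since $4\Delta W=-c_nW$, it is harmonic.

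Let $S_0=2\log|P|$, and let $\mathcal E_0$ be obtained from $\mathcal E$ by replacing each sine by its argument. As in Lemma 1, $|\nabla S_0|^2=\mathcal E_0$. By Euler's identity, $\langle\theta,\nabla S_0(\theta)\rangle=2N$. For $\theta\in K_\epsilon$, the Cauchy–Schwarz inequality therefore gives

$$\epsilon^2+c_n\ge\mathcal E(\bar\theta)\ge\mathcal E_0(\bar\theta)\ge4N^2/|\bar\theta|^2 .$$

So $V^*(\epsilon)\ge r(\epsilon)$ for all $n$ and $\epsilon$.

For the reverse inequality, we use the electrostatic description of Laguerre zeros that goes back to Stieltjes. The zeros $z_1>\dots>z_m$ of $L_m^{(\iota-1)}$ lie in $[0,2n]$ ([16], Chapter VI). For even $n$, we read $L_m^{(-1)}(z)$ as a multiple of $zL_{m-1}^{(1)}(z)$. At each nonzero $z_j$, the Laguerre differential equation gives

$$\sum_{k\ne j}\frac2{z_j-z_k}+\frac\iota{z_j}=1 .$$

For $w=(\sqrt{z_1},\dots,\sqrt{z_m})$, this says that $\nabla S_0(w)=2w$. In a zero coordinate, both sides vanish. Thus $|w|^2=N$ and $\mathcal E_0(sw)=4N/s^2$ for $s>0$.

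Since $a>a_c$, we can fix $\beta<\pi$ with $\beta^2>2/(a^2+1/6)$. The function $\sin^{-2}y-y^{-2}$ is bounded on $(0,\beta]$. Hence there is a constant $C_a$ such that $\mathcal E(sw)\le\mathcal E_0(sw)+C_an^2$ whenever $sw_1\le\beta$. For large $n$, define $s$ by

$$4N/s^2=\epsilon^2+c_n-C_an^2 .$$

Then $(sw_1)^2\le2ns^2\le2/(a^2+1/6)+O_a(1/n)\le\beta^2$. Therefore $sw\in K_\epsilon$, and

$$V^*(\epsilon)\le s\sqrt N=\big(1+O_a(1/n)\big)\,r(\epsilon).$$

Now apply Theorem 3(b) with $L'=1$ and $\delta=\epsilon/\sqrt n$. The last estimate applies at $\epsilon-\delta$ after slightly decreasing $a$. We have $r(\epsilon\pm\delta)=(1+O(n^{-1/2}))\,r(\epsilon)$. Since $r(\epsilon)\asymp n^2/\epsilon$, we also have $m/\delta=O(n^{-1/2})\,r(\epsilon)$. Finally, $2N=\frac{n^2}2(1+O(1/n))$ and $c_n=\frac{n^3}{6}(1+O(1/n))$. □

In a Euclidean space of the same dimension $D=n(n-1)/2$, Laplace noise has expected length $D/\epsilon$. The constant $c_n$ is two thirds of the scalar curvature of SO(n). So, in the range of Theorem 4,

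$$R(\epsilon)\sim\frac{D}{\sqrt{\epsilon^2+\frac23\operatorname{Scal}}}.$$

### 3.6. Other Losses on SO(n)

Let $\mu(x,y)$ be the empirical distribution of the $m$ rotation angles of $x^Ty$. It equals $\mu_\theta=\frac1m\sum_j\delta_{\bar\theta_j}$, where $\theta$ is the angle vector. We equip the probability measures on $[0,\pi]$ with the Wasserstein distance $W_2$, which makes them a compact space. For $a>0$, let

$$\mathcal F_a=\Big\{\text{probability densities }f\text{ on }[0,\pi]:\ \pi^2\int_0^\pi f^3\le1+6a^2\Big\}.$$

This set is compact, because balls in $L^3$ are weakly compact. The cubic integral is familiar as Voiculescu's free Fisher information [17].

**Theorem 5.** *Let $n\to\infty$ and $\epsilon_n/n^{3/2}\to a\in(0,\infty)$.*

*(a) For any $\epsilon_nd$-private mechanisms and uniform inputs, the distance from $\mu(X,Y)$ to $\mathcal F_a$ tends to zero in probability. Conversely, every $f\in\mathcal F_a$ is the limit in probability of $\mu(X,Y)$ for some $\epsilon_nd$-private orbit mechanisms.*

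*(b) If $\ell(x,y)=\Phi(\mu(x,y))$ for a fixed $W_2$-Lipschitz functional $\Phi$, then $R(\epsilon_n)\to\min_{\mathcal F_a}\Phi$.*

*(c) If $\ell(x,y)$ is the largest rotation angle of $x^Ty$, then $R(\epsilon_n)\to\pi/\sqrt{1+6a^2}$.*

**Proof of Theorem 5.** By Lemma A2 in Appendix B, the sets $\{\mu_\theta:\theta\in K_{\epsilon_n}\}$ converge to $\mathcal F_a$ in Hausdorff distance. Moreover, $W_2(\mu_\theta,\mu_{\theta'})\le|\theta-\theta'|/\sqrt m$. Part (a) thus follows from (2), (5) and (7) with $\delta=0$. Part (b) follows from Theorem 3(a) with $L=O(m^{-1/2})$.

For (c), put $r_a=\pi/\sqrt{1+6a^2}$. By Hölder's inequality, a density supported on $[0,r]$ has $\int f^3\ge r^{-2}$. For $r<r_a$, the compact set of measures supported on $[0,r]$ is therefore disjoint from $\mathcal F_a$. By (a), the largest angle exceeds $r$ with probability tending to one.

For $r_a<r<\pi$, let $\theta^*$ consist of equally spaced points in a closed subinterval of $(0,r)$ of length greater than $r_a$. By (A2) in Appendix B and Lemma 1, $\theta^*\in K_{\epsilon_n-\delta_n}$ for large $n$, with $\delta_n$ of order $n^{3/2}$. By (5), $\mathbb E|\theta-\theta^*|\le m/\delta_n\to0$. Hence $\limsup R(\epsilon_n)\le r$. □

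**Corollary 1.** *Let $v$ be Lipschitz and strictly increasing on $[0,\pi]$. The unique minimizer of $\int vf$ over $\mathcal F_a$ is*

$$f_*\propto\sqrt{(\lambda-v)_+},\qquad\text{with $\lambda$ such that }\ \pi^2\int f_*^3=1+6a^2 .$$

*For $v(\theta)=\theta^2$, it is the semicircle density $f_*\propto\sqrt{(\omega^2-\theta^2)_+}$ restricted to $[0,\pi]$. If $a\ge a_c$, then $\omega^2=12/(1+6a^2)\le\pi^2$. If $a<a_c$, then $\omega>\pi$.*

**Proof of Corollary 1.** The quantity $\pi^2\int f_*^3$ is continuous in $\lambda$. It tends to $\infty$ as $\lambda\downarrow v(0)$ and to $1$ as $\lambda\to\infty$, so a suitable $\lambda$ exists.

Write $f_*^2=b(\lambda-v)_+$ with $b>0$, and let $f\in\mathcal F_a$. Pointwise, $f_*^2(f-f_*)\ge b(\lambda-v)(f-f_*)$. Therefore

$$0\ge\int(f^3-f_*^3)\ge-3b\int v\,(f-f_*)+\int(f-f_*)^2(f+2f_*).$$

So $\int vf>\int vf_*$ unless $f=f_*$. For $v=\theta^2$ and $\omega\le\pi$, direct integration gives $\pi^2\int f_*^3=12/\omega^2$. The remaining claims follow from $1+6a_c^2=12/\pi^2$. □

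At $a=a_c$, the optimal error angles first reach a half-turn. This resembles the gap-closing transition in the unitary matrix models of Gross and Witten [18] and Wadia [19].

### 3.7. Comparing the Mechanisms

On SO(n), the Laplace mechanism has density proportional to $e^{-\epsilon d(x,y)}$. For rotations $x,y\in\mathrm{SO}(3)$ with unit quaternions $p,p'$, one has $\operatorname{tr}(x^Ty)=4\langle p,p'\rangle^2-1$. The Bingham mechanism of [2] is therefore the case $n=3$ of the density proportional to $e^{k\operatorname{tr}(x^Ty)}$ with $k\ge0$, and we use the same name for all $n$. The trace has Lipschitz constant $2\sqrt m$, so this mechanism is $\epsilon d$-private exactly when $2k\sqrt m\le\epsilon$.

**Theorem 6.** *Let $\ell=d$ and $\epsilon_n/n^{3/2}\to a\in(0,\infty)$. For the Laplace mechanisms with budgets $\epsilon_n$, and for any $\epsilon_nd$-private Bingham mechanisms,*

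$$\liminf_{n\to\infty}\frac{\mathbb E\,d(x,Y)}{R(\epsilon_n)}>1 .$$

**Proof of Theorem 6.** For both mechanisms, the law of $\mu(x,Y)$ does not depend on $x$. We have $d/\sqrt m=\Phi(\mu)$ with $\Phi(\mu)=(\int\theta^2d\mu)^{1/2}$. This functional is $W_2$-Lipschitz, and its unique minimizer on $\mathcal F_a$ is the semicircle density $f_*$ of Corollary 1.

Suppose that the ratio tends to 1 along a subsequence. By Theorem 5, every limit law of $\mu(x,Y)$ along it is supported on $\mathcal F_a$ and gives $\Phi$ the mean $\Phi(f_*)$. Hence $\mu(x,Y)\to f_*$ in probability. We derive a contradiction by the integration by parts that is standard in random matrix theory.

The unordered rotation angles have density proportional to $W^2e^{-\Psi}$ on $[0,\pi]^m$. Here $\Psi=\epsilon_n|\theta|$ for the Laplace mechanism and $\Psi=-2k\sum_j\cos\theta_j$ for the Bingham mechanism. Let $g$ be smooth with compact support in $T=(0,\min\{\omega,\pi\})$, and extend it to an odd $2\pi$-periodic function. Then

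$$\mathbb E\sum_j\big[g'(\theta_j)+g(\theta_j)\,\partial_j\log W^2\big]=\mathbb E\sum_jg(\theta_j)\,\partial_j\Psi. \tag{11}$$

Let $\nu_n$ and $\nu$ be the symmetrizations of $\mu(x,Y)$ and $f_*$ on $[-\pi,\pi]$. The sum on the left equals

$$m^2\iint\big(g(s)-g(t)\big)\cot\frac{s-t}{2}\;\nu_n(ds)\,\nu_n(dt)+O(m),$$

and the integrand is continuous on the torus. The sum on the right is bounded by $\epsilon_n\sqrt m\,\|g\|_\infty=O(m^2)$. In the Bingham case, pass to a further subsequence along which $k/m$ converges.

Divide (11) by $m^2$ and take the limit. Since $g$ is arbitrary and $f_*>0$ on $T$, the conjugate function

$$h(s)=\mathrm{p.v.}\!\int\cot\frac{s-t}2\,\nu(dt)$$

satisfies on $T$ either $h(s)=cs$ with $c>0$ (Laplace) or $h(s)=c\sin s$ with $c\ge0$ (Bingham).

*Case $\omega\le\pi$.* Write $\cot(y/2)=2/y+\chi(y)$. On $(-2\pi,2\pi)$, the function $\chi$ is an odd power series in which every odd power has a negative coefficient. In particular, $\chi^{(5)}<0$. For the semicircle law, $\mathrm{p.v.}\int\nu(dt)/(s-t)=2s/\omega^2$ on $T$. Hence $h^{(5)}<0$ on $T$. Both $cs$ and $c\sin s$ have a nonnegative fifth derivative near zero, which is a contradiction.

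*Case $\omega>\pi$.* Now $\nu$ has an even Lipschitz density on the circle. So $h$ is continuous, odd and periodic, and $h(\pi)=0$. This excludes $h(s)=cs$ with $c>0$. If $h(s)=c\sin s$, comparing Fourier coefficients shows that $f_*$ is an affine function of $\cos s$. This is impossible, because the left derivative of $f_*$ at $\pi$ is nonzero. □

## 4. Discussion

On a symmetric space of compact type, the attainable error angles are governed by the single inequality $\|\nabla S(\theta)\|_*\le\epsilon$. Theorems 1 and 2 make this precise in both directions, with the same constants. For an invariant Lipschitz loss, designing a near-optimal mechanism thus reduces to an optimization in $m$ variables. For the geodesic metric on SO(n), the feasible set is convex, and the noise is generated from a log-concave density in $\lfloor n/2\rfloor$ variables and one Haar rotation.

The simulations in [2] favor the Laplace mechanism on SO(3). Our results do not conflict with that recommendation, but they show that Laplace noise can be improved in high dimensions. They also show that the best noise depends on the loss. The geodesic error calls for a semicircle law of angles, whereas the largest angle calls for equally spaced ones.

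Several questions remain open. We have not determined exact optima for fixed $n$, or the size of the gap in Theorem 6. The upper bounds are proved for length metrics, which excludes the chordal metrics considered in [2]. They also assume exact sampling, so an approximate sampler would need its own privacy analysis. Finally, we do not determine the tradeoff for non-invariant losses, or for priors on SO(n) whose relative entropy is of order $n^2$ or larger.

## Appendix A. Reduction to the Alcove

**Proof of (3).** By homogeneity, take $y=o$. Each $x\in\tilde M$ can be written as $g\operatorname{Exp}(-t)$ with $g$ fixing $o$ and $t\in\bar A$, and then $\theta(x,o)=t$. The orbit space of the stabilizer is isometric to $(\bar A,|\cdot|)$, so the map $x\mapsto t$ is Lipschitz. It is smooth on the full-measure set where $t\in A$.

The orbits meet the flat orthogonally. After identifying tangent spaces by an element of $G$, the differential of the map is therefore, up to sign, the orthogonal projection onto $\mathbb R^m$. Every tangent vector lies in the stabilizer orbit of some $v\in\mathbb R^m$. Kostant's convexity theorem [20] states that the projection of this orbit is the convex hull of the Weyl group orbit of $v$. So the projection does not increase $\|\cdot\|$. The differential thus has norm at most one almost everywhere, which gives (3). □

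**Lemma A1.** *Let $\mathcal M$ be $\epsilon d$-private with slack $\gamma$ on $\tilde M$, and let $X$ be uniform. Then $\theta(X,Y)$ has a density bounded by $e^\gamma q$, where $q$ is a probability density on $A$ and $\log q-S$ is $\epsilon$-Lipschitz for $\|\cdot\|$.*

**Proof of Lemma A1.** Define the symmetrized mechanism

$$\bar{\mathcal M}(x)(B)=\int_G\mathcal M(gx)(gB)\,dg.$$

It is equivariant and satisfies the same privacy inequality. At every input, its angle vector has the law of $\theta(X,Y)$.

Averaging the privacy inequality over $x'$ shows that $\bar{\mathcal M}(x)$ is bounded by a multiple of the uniform distribution. By equivariance and (F1), it has a bounded density of the form $y\mapsto p(\theta(x,y))$. By Fubini's theorem and homogeneity,

$$p(\theta(x',o))\le e^{\epsilon d(x,x')+\gamma}\,p(\theta(x,o))\quad\text{for almost every }(x,x').$$

Set

$$F(x)=\operatorname*{ess\,sup}_{x'}\ p(\theta(x',o))\,e^{-\epsilon d(x,x')}.$$

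Then $\log F$ is $\epsilon$-Lipschitz and invariant under the stabilizer of $o$. Moreover,

$$p(\theta(x,o))\le F(x)\le e^\gamma p(\theta(x,o))$$

almost everywhere, where the first inequality holds at Lebesgue points.

Since $d(\operatorname{Exp}(-t),\operatorname{Exp}(-t'))\le\|t-t'\|$, the function $t\mapsto\log F(\operatorname{Exp}(-t))$ is $\epsilon$-Lipschitz on $A$. By (F2), the density $q(t)\propto F(\operatorname{Exp}(-t))\,e^{S(t)}$ has the required properties. □

## Appendix B. The Limit of the Admissible Sets

The following estimates are of the kind known for hypersingular Riesz energies on curves [21,22]. We include their short proof.

**Lemma A2.** *On SO(n) with the geodesic metric, let $\epsilon_n/n^{3/2}\to a\in(0,\infty)$. Then $\{\mu_\theta:\theta\in K_{\epsilon_n}\}\to\mathcal F_a$ in Hausdorff distance.*

**Proof of Lemma A2.** By Lemma 1, $\theta$ is admissible exactly when $6\mathcal E(\theta)/n^3\le6(\epsilon_n^2+c_n)/n^3$. The right side tends to $1+6a^2$.

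*Two energy estimates.* Fix finitely many disjoint intervals in $[0,\pi]$ with lengths $l_i$. Suppose that they contain $m_i$ of the angles $\bar\theta_j$, with $m_i/m\to p_i$. Each pair of angles contributes at least $8(\bar\theta_j-\bar\theta_k)^{-2}$ to $\mathcal E$.

Order the angles in the $i$-th interval, and let $r<m_i$. The $m_i-r$ differences between angles that are $r$ places apart sum to at most $rl_i$. By convexity, their inverse squares sum to at least $(m_i-r)^3/(rl_i)^2$. Now sum over $r\le r_0$, let $n\to\infty$, and then let $r_0\to\infty$. Using $\sum r^{-2}=\pi^2/6$ and $n^3\sim8m^3$, we obtain

$$\liminf\frac{6\mathcal E}{n^3}\ge\pi^2\sum_i\frac{p_i^3}{l_i^2}. \tag{A1}$$

Suppose in addition that the intervals are closed, lie in $(0,\pi)$ and contain all the angles, equally spaced from end to end in each. Then every term of $\mathcal E$ is bounded, except for those involving a difference of two angles in the same interval. For these, we use $\sin^{-2}(y/2)\le4y^{-2}+1$ on $(0,\pi]$. Angles that are $r$ places apart differ by at least $rl_i/m_i$, so

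$$\limsup\frac{6\mathcal E}{n^3}\le\pi^2\sum_i\frac{p_i^3}{l_i^2}. \tag{A2}$$

*Limits of admissible vectors lie in $\mathcal F_a$.* Suppose that $\mu_\theta\to\mu$ along a subsequence of admissible vectors. Partition $[0,\pi]$ into $J$ equal intervals, and pass to a further subsequence on which all the fractions $m_i/m$ converge. The right side of (A1) is $\pi^2\int f_J^3$, where $f_J$ is the histogram density with masses $p_i$. Thus $f_J\in\mathcal F_a$ and $W_2(\mu,f_J)\le\pi/J$. Since $J$ is arbitrary and $\mathcal F_a$ is closed, $\mu\in\mathcal F_a$.

*Every element of $\mathcal F_a$ is such a limit.* Let $f\in\mathcal F_a$. By mixing in an arbitrarily small amount of the uniform density, we may assume that $\pi^2\int f^3<1+6a^2$. Let $p_i$ be the masses of $f$ on $J$ equal intervals. By Jensen's inequality, $J^2\sum_ip_i^3\le\pi^2\int f^3$.

Shrink each interval slightly to a closed interval in its interior, so that the right side of (A2) stays below $1+6a^2$. Place $m_i$ equally spaced points in it, where $\sum_im_i=m$ and $m_i/m\to p_i$. In decreasing order, these points form a vector $\theta\in A$. It is admissible for large $n$, and $W_2(\mu_\theta,f)\le\pi/J+o(1)$ with $J$ arbitrary.

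The space of measures is compact, so these two inclusions imply Hausdorff convergence. □

## References

1. Chatzikokolakis, K.; Andrés, M.E.; Bordenabe, N.E.; Palamidessi, C. Broadening the scope of differential privacy using metrics. In *Privacy Enhancing Technologies*, 2013; LNCS 7981, pp. 82–102.
2. Hildebrandt, A.K.; Schömer, E.; Hildebrandt, A. Metric differential privacy on the special orthogonal group SO(3). *J. Cybersecur. Priv.* **2025**, *5*, 57.
3. Helgason, S. *Differential Geometry, Lie Groups, and Symmetric Spaces*; Academic Press, 1978.
4. Helgason, S. *Groups and Geometric Analysis*; Academic Press, 1984.
5. Weggenmann, B.; Kerschbaum, F. Differential privacy for directional data. In *Proceedings of ACM CCS*, 2021; pp. 1205–1222.
6. Reimherr, M.; Bharath, K.; Soto, C. Differential privacy over Riemannian manifolds. *arXiv* **2021**, arXiv:2111.02516.
7. Jiang, Y.; Chang, X.; Liu, Y.; Ding, L.; Kong, L.; Jiang, B. Gaussian differential privacy on Riemannian manifolds. *arXiv* **2023**, arXiv:2311.10101.
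8. Chang, X.; Jiang, Y.; Mostajeran, C.; Hu, Q. Geometric Rényi differential privacy: Ricci curvature characterized by heat diffusion mechanisms. *arXiv* **2026**, arXiv:2604.20761.
9. Koufogiannis, F.; Han, S.; Pappas, G.J. Optimality of the Laplace mechanism in differential privacy. *arXiv* **2015**, arXiv:1504.00065.
10. Boedihardjo, M.; Strohmer, T.; Vershynin, R. Metric geometry of the privacy-utility tradeoff. *arXiv* **2024**, arXiv:2405.00329.
11. Hardt, M.; Talwar, K. On the geometry of differential privacy. In *Proceedings of STOC*, 2010; arXiv:0907.3754.
12. McSherry, F.; Talwar, K. Mechanism design via differential privacy. In *Proceedings of FOCS*, 2007; pp. 94–103.
13. Moreau, J.-J. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **1965**, *93*, 273–299.
14. McCann, R.J. A convexity principle for interacting gases. *Adv. Math.* **1997**, *128*, 153–179.
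15. Olshanetsky, M.A.; Perelomov, A.M. Quantum integrable systems related to Lie algebras. *Phys. Rep.* **1983**, *94*, 313–404.
16. Szegő, G. *Orthogonal Polynomials*, 4th ed.; American Mathematical Society, 1975.
17. Voiculescu, D. The analogues of entropy and of Fisher's information measure in free probability theory, I. *Commun. Math. Phys.* **1993**, *155*, 71–92.
18. Gross, D.J.; Witten, E. Possible third-order phase transition in the large-N lattice gauge theory. *Phys. Rev. D* **1980**, *21*, 446–453.
19. Wadia, S.R. N = ∞ phase transition in a class of exactly soluble model lattice gauge theories. *Phys. Lett. B* **1980**, *93*, 403–410.
20. Kostant, B. On convexity, the Weyl group and the Iwasawa decomposition. *Ann. Sci. Éc. Norm. Supér.* **1973**, *6*, 413–455.
21. Martínez-Finkelshtein, A.; Maymeskul, V.; Rakhmanov, E.A.; Saff, E.B. Asymptotics for minimal discrete Riesz energy on curves in $\mathbb R^d$. *Can. J. Math.* **2004**, *56*, 529–552.
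22. Hardin, D.P.; Saff, E.B.; Vlasiuk, O.V. Generating point configurations via hypersingular Riesz energy with an external field. *SIAM J. Math. Anal.* **2017**, *49*, 646–673.
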